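# The complexity of operating energy storage with a minimum switching time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how hard it is to maximize the arbitrage profit of an energy store which must stay idle for a time $\tau$ between charging and discharging. The store is fixed, has rational parameters and no leakage, and acts in continuous time against non-negative hourly prices. If its two power ratings are equal, an optimal strategy can be found in a linear number of arithmetic operations. When, in addition, $\tau$ and the filling time are whole numbers of hours, it suffices to act on the hour and the half hour. For any ratings, the problem is a linear program if $\tau$ is at most half an hour. In every remaining case, provided the capacity is sufficiently large, exact optimization is NP-hard and no fixed subdivision of the hour suffices. The hardness is strong if neither rating is an integer multiple of the other.

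## 1 Introduction

As wind and solar generation grow, electricity systems rely increasingly on storage to move energy from one time to another. Many stores cannot reverse at will: a pumped hydro plant, for example, must stop its pumps before it can generate. This delay matters more as trading periods become shorter. Moreover, although prices change only at the ends of trading periods, the plant may begin a reversal at any instant. The operator must therefore decide both whether to reverse and how to divide the lost time between neighboring periods.

Much is known when there is no delay. For convex costs, there are Lagrangian algorithms which are localized in time [1, 2] and fast exact recursions for the value function [3]. Forecast horizons for arbitrage are characterized in [4]. These methods use the fact that the level of the store is all that links its past to its future.

Other papers treat non-convex operating rules in discrete time. Polyhedral formulations for mutually exclusive modes are developed in [5, 6]. The warehouse problem with fixed costs and complementarity constraints is solvable in polynomial time when its bounds do not vary with time [7], whilst lot sizing with time-varying capacities is NP-hard [8]. In these models the mode changes only between periods. In continuous time, Buchheim, Grütering and Meyer [9, Theorem 3.13] optimize a single switch with a minimum dwell time by listing a small set of candidate switching instants, but their switch is not attached to a bounded stock.

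Flatley, MacKay and Waterson [1, Section 4.1] combine a bounded stock with a minimum switching time, and propose a Lagrangian method without a bound on its running time. Their worked example has a curious feature. The ratings, capacity and switching time are integers, and prices change on the hour, yet the optimal strategy switches at times $1/2$ and $3/2$. In this paper we ask whether half hours are always enough, and how hard the problem is when they are not.

The answer depends on the fact that the two ratings in that example are equal. Firstly, for equal ratings and integer data, half hours always suffice. Secondly, if the ratings differ and the switching time exceeds half an hour, exact optimization is NP-hard for every sufficiently large capacity. Finally, in the same case, optimal strategies may need a time grid which is exponentially fine in the horizon. In contrast to [8], all physical data are constant and fixed in advance, so the hard instance is written entirely in the prices. To our knowledge, the complexity of this model has not previously been classified.

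Several ingredients are borrowed. The half-integrality of bidirected network matrices is standard [10]. The use of unequal rates to perform arithmetic is familiar from hybrid systems [11, 12]. Our reductions use a telescoping formula for a square, similar to that of Yarotsky [13], and expansions in a rational base, as in [14].

The rest of this section sets out the model. Section 2 states the main result and proves its tractable cases. Section 3 constructs prices which make a store carry out a computation, and Section 4 deduces hardness. Section 5 gives an explicit example, and Section 6 concludes.

### 1.1 The storage model

We use the model of [1, Section 4.1] without leakage. A *store* consists of six positive rational numbers: a charging rating $a$, a discharging rating $b$, a capacity $M$, a switching time $\tau$, and efficiency weights $w_2\le1\le w_1$. The horizon $T$ is an integer, and the price is $p(t)=p_k\ge0$ during *hour* $k$, the interval $[k-1,k)$.

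**Definition 1.1 (Strategies and clocks).** A piecewise continuous $q:[0,T]\to[-b,a]$ is *admissible* if its level $\ell(t)=\int_0^tq$ stays in $[0,M]$, if $\ell(T)=0$, and if
$$q(t)q(s)\ge0\qquad\text{whenever }|t-s|<\tau .$$
It is *optimal* if, among admissible strategies, it minimizes
$$C[q]=\int_0^Tp(t)\max\{w_1q(t),w_2q(t)\}\,dt .$$
It *uses the clock* $N$ if it is constant on each interval $(j/N,(j+1)/N)$.

The *arbitrage problem* for a fixed store takes rational $p_1,\dots,p_T\ge 0$ and $C_0$ as input, and asks whether some admissible strategy costs at most $C_0$.

The *schedule* of $q$ is the vector $x$ with entries $x_k=\ell(k)-\ell(k-1)$. We write $C(x)=\sum_kp_k\max\{w_1x_k,w_2x_k\}$. A strategy is *simple* if, in each hour, it runs at full power in one direction on at most one open interval and is otherwise idle.

**Lemma 1.2.** *If $q$ is admissible with schedule $x$, then $C[q]\ge C(x)$, and some simple admissible strategy has schedule $x$ and cost $C(x)$. The admissible schedules form a finite union of polytopes. On each of these $C$ is linear, and their vertices have encoding length polynomial in $T$.*

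*Proof.* The inequality follows from convexity. If $x_k>0$, let $u$ and $v$ be the infimum and supremum of the charging times in hour $k$. Then $v-u\ge x_k/a$, and we replace $q$ in this hour by full charging on $(u,u+x_k/a)$. We treat $x_k<0$ similarly, and stay idle if $x_k=0$. Opposite operations in different hours have not moved closer together. The level is unchanged at integer times and is monotone between them, so the new strategy is admissible.

Once each hour is labeled as charging, discharging or idle, the cost and all constraints are linear in the endpoints of the intervals. This gives the polytopes. ∎

In particular, optimal strategies exist and the arbitrage problem lies in NP. The description by polytopes also holds if the initial and final levels are left free in $[0,M]$.

## 2 Characterization of tractable stores

Our main result is the following.

**Theorem 2.1 (Classification of stores).** *Fix a store.*

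1. *If $a=b$, an optimal strategy can be found in $O(T)$ arithmetic operations. If also $\tau$ and $M/a$ are integers, some optimal strategy uses the clock $2$.*
2. *If $\tau\le1/2$, an optimal strategy can be found from a linear program of size $O(T)$.*
3. *If $a\ne b$ and $\tau>1/2$, there is $M_0=M_0(a,b,\tau)$ such that the following hold whenever $M\ge M_0$.*
   - *(a) The arbitrage problem is NP-complete.*
   - *(b) If neither $a/b$ nor $b/a$ is an integer, it is NP-complete even for integer prices of magnitude $O(T)$.*
   - *(c) For some $\theta>1$ and arbitrarily large $T$, there are integer prices of magnitude $O(T)$ for which no optimal strategy uses a clock $N<\theta^T$.*

We prove the first two parts now.

**Proposition 2.2 (Half hours suffice).** *Let $a=b=1$, and let $M$ and $\tau$ be integers. Some optimal strategy takes values in $\{-1,0,1\}$ and uses the clock $2$. It can be found in $O(TM)$ arithmetic operations.*

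*Proof.* Take a simple optimal strategy. Let $k_1<\dots<k_r$ be the hours in which it operates, with directions $\varepsilon_i=\pm1$ and durations $z_i>0$. If $\varepsilon_i\ne\varepsilon_{i+1}$, then $k_{i+1}-k_i+1>\tau$, and hence $k_{i+1}-k_i\ge\tau$. Link $i$ to $i+1$ if their directions differ and $k_{i+1}-k_i=\tau$. The links divide the indices into *chains*, some of which may be singletons.

Measure each operating interval from the start of its own hour. For linked indices, the switching constraint says that the second interval starts no earlier than the first one ends. Thus the durations in each chain sum to at most $1$.

Conversely, any $z\ge0$ with this property satisfies the switching constraint if we lay the intervals of each chain end to end in these coordinates, starting from $0$. Indeed, unlinked consecutive indices of opposite direction have at least $\tau$ whole hours between them, and any pair of opposite directions encloses a consecutive such pair.

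It therefore suffices to minimize a linear cost subject to
$$m_i-m_{i-1}-\varepsilon_iz_i=0\quad(1\le i\le r),\qquad s_I+\sum_{i\in I}z_i=1\quad\text{for each chain }I,$$
where $m_0=m_r=0$, $0\le m_i\le M$ and $z_i,s_I\ge0$. Each variable occurs in at most two equations, with coefficients $\pm1$.

At a vertex, the non-integer variables lie strictly within their bounds, so their columns are linearly independent. They therefore occur in at least as many equations as there are such variables. Every equation which contains one of them contains at least two. Counting occurrences shows that each lies in exactly two equations and that each of these equations contains exactly two. Hence they form disjoint cycles. Following a cycle from a variable $v$ gives $v=\pm v+\text{integer}$, and independence excludes the plus sign. So $2v$ is an integer, and an optimal vertex gives the required strategy.

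To find such a strategy, form a graph with nodes $(t,m,\varepsilon)$, where $t\in[0,T]$ and $m\in[0,M]$ are multiples of $1/2$. The arcs are to wait for half an hour, to operate for half an hour in direction $\varepsilon$, or to wait for $\tau$ and reverse $\varepsilon$. This graph is acyclic and has $O(TM)$ arcs. Take a cheapest path from $(0,0,+1)$ to $(T,0,\pm1)$. ∎

For a general store with $a=b$, choose an integer $N$ such that $N\tau$ and $NM/a$ are integers. Measuring time in units of $1/N$ and energy in units of $a/N$ proves part 1. Part 2 follows from the next proposition, since $C(x)$ is a sum of maxima of two linear functions.

**Proposition 2.3 (Short switching times).** *Let $\tau\le1/2$. A vector $x$, whose partial sums lie in $[0,M]$ and whose total is $0$, is an admissible schedule if and only if there are $\theta_0,\dots,\theta_T\in[0,\tau]$ with*
$$-b(1-\theta_{k-1}-\theta_k)\le x_k\le a(1-2\tau+\theta_{k-1}+\theta_k)\qquad(1\le k\le T).\tag{1}$$

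*Proof.* Given (1), in the two hours adjacent to each time $k$ we can keep discharging at distance at least $\theta_k$ from $k$, and charging at distance at least $\tau-\theta_k$. This gives an admissible simple strategy.

Conversely, take a simple strategy and count idle hours as charging hours. Put $\theta_k=\tau$ if only charging hours adjoin $k$, and $\theta_k=0$ if only discharging hours do. Otherwise let $\theta_k$ be the smaller of $\tau$ and the distance from $k$ to the adjacent discharging interval. In each hour, the bound in the direction of operation then holds. The other bound holds because, for $\tau\le1/2$, the left side of (1) is non-positive and the right side is non-negative. ∎

## 3 Construction of prices for stores with unequal ratings

In this section and the next, $a\neq b$ and $\tau>1/2$. We only use prices which are constant over blocks of $\lceil\tau\rceil$ hours. Taking a block as the unit of time preserves $b/a$ and allows us to assume that $1/2<\tau\le1$. Put
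$$g=a+b,\qquad\rho=b/a,\qquad\delta=2\tau-1\in(0,\tau],$$
and let $\Lambda\subset\mathbb Q$ be the additive group generated by $g$, $\tau g$, $\delta a$ and $\delta b$.

The mechanism is as follows. Suppose that the store charges until it is full, waits for $\tau$, and then discharges until a given time. If it starts with $y$ more units of energy, it turns $y/a$ earlier and finishes with $\rho y$ fewer units. A reversal at the upper capacity constraint thus multiplies deviations in the level by $-\rho$. One at the lower constraint multiplies them by $-1/\rho$. We use this to treat the level as a register.

### 3.1 Preliminary results and definitions

**Definition 3.1 (Programs).** Let $R$ be a positive integer. An *$R$-program* is a sequence of $n$ steps. Step $t$ has a multiplier $\lambda_t\in\{-\rho,-1/\rho\}$ and a non-empty set of *moves* $(\sigma,\sigma',d)$, where $\sigma,\sigma'\in\{0,1\}$ and $d$ is an integer with $|d|\le R$. Each move carries an affine reward function with rational coefficients.

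A *run* consists of bits $\sigma_0,\dots,\sigma_n$, real numbers $Y_0,\dots,Y_n$ and a move $(\sigma_{t-1},\sigma_t,d_t)$ from each step, such that
$$Y_t=\lambda_tY_{t-1}+d_t .$$
The initial values are free. The *size* of the run is $\max_t|Y_t|$. Its *reward* is the sum over $t$ of the chosen move's reward function, evaluated at $Y_{t-1}$.

To control the store, we give each hour a sign and a weight $\gamma_k>0$. For a schedule $x$, put $z_k=x_k/a$ in a $+$ hour and $z_k=-x_k/b$ in a $-$ hour. Thus $z_k\le1$. The *loss* of hour $k$ is $\gamma_k(1-z_k)$. We use four kinds of *piece*, within each of which the signs alternate.

| Piece | Weights | Least loss | Minimizing patterns |
|---|---|---|---|
| single hour | $1$ | $0$ | $z=1$ |
| turn | $(1,2)$ or $(2,1)$ | $\tau$ | $z=1-\tau$ in the lighter hour and $z=1$ in the other |
| slide | $(1,1)$ | $\tau$ | $z=(1-\tau+s,\,1-s)$, for $0\le s\le\tau$ |
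| fork of $r\ge3$ hours | $(\frac1{2\tau},1,\dots,1,\frac1{2\tau})$ | $\frac{r-1}2$ | the two patterns below |

In a fork pattern, the interior values of $z$ alternate between $0$ and $1$. An end hour has $z=1$ if its neighbor has $z=0$, and has $z=1-\tau$ otherwise.

**Lemma 3.2.** *Under the power and switching constraints, the least losses and all their minimizers are as stated in the table.*

*Proof.* The listed patterns are feasible and have the stated losses. For the converse we may take the strategy to be simple. Call an hour *on* if $z>0$ and *off* otherwise. Adjacent hours of opposite sign satisfy $(1-z_k)+(1-z_{k+1})\ge\tau$. This follows from the switching constraint if both are on, and from $\tau\le1$ otherwise. It settles turns and slides.

In a fork, share the loss among the $r-1$ internal boundaries as follows. An end hour gives all its loss to its one boundary. An interior hour which is off gives half its loss to each side. An interior hour which is on gives each side the idle time between that boundary and its operating interval.

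A boundary next to an interior off hour receives at least $1/2$. One between two interior on hours receives at least $\tau>1/2$. One between an end hour and an interior on hour receives $(1-z)/(2\tau)+\alpha$, where $z$ belongs to the end hour and the idle time $\alpha$ satisfies $1-z+\alpha\ge\tau$. This is at least $1/2$, with equality only if $\alpha=0$ and $z=1-\tau$.

The total is therefore at least $(r-1)/2$. Equality requires that the interior hours alternate between on and off, that those which are off have $z=0$, and that their neighbors give nothing to the shared boundaries. Only the two stated patterns remain. ∎

The net energies of the two patterns of a fork differ by
$$jg+\delta a\ \text{ or }\ jg+\delta b\quad(r=2j+1),\qquad\qquad jg+\tau g\quad(r=2j+2),$$
where the first two values correspond to an initial sign $+$ or $-$. We call these numbers, for $j\ge1$, *jumps*. They all lie in $\Lambda$.

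A *word* is a concatenation of pieces in which consecutive pieces meet in hours of the same sign. It is *closed* if it begins and ends with $+$. The *excess* of a schedule is its total loss minus the sum of the least losses of the pieces, and the schedule is *tight* if its excess is zero. Since $\tau\le1$, every choice of minimizing patterns satisfies the switching constraint. Only the capacity constraints restrict these choices.

Put $o=a\lfloor M/(2a)\rfloor$ and $y=\ell-o$. A word *performs* an operation on $y$ if its tight schedules which respect the capacity constraints lead to exactly the stated values. It *blocks* an initial value if there is no such schedule. Fix $c>0$ such that $c/a$ and $c/b$ are integers.

**Lemma 3.3 (Basic operations).** *Fix a bound on $|y|$ and one of the operations below. If $M$ is large enough, some closed word performs that operation.*

- *Shift by $\nu\in\Lambda$: $y\mapsto y+\nu$.*
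- *Split by a jump $E$: $y\mapsto y$ or $y+E$.*
- *Drift: $y\mapsto y+gs$, for any $s\in[0,\tau]$.*
- *Peak: $y\mapsto y+gs$, for any $s\in[0,\tau]$ with $y+as\le H$.*
- *Trough: $y\mapsto y-gs$, for any $s\in[0,\tau]$ with $y-bs\ge H'$.*
- *Test of $[u,v]$: $y$ is unchanged; it passes if it lies in $[u,v]$ and is blocked if it lies outside $(u-c,v+c)$.*

*Here $H,H'\in[-c,c]$ are rational numbers depending on the store. Even without the bound on $|y|$, a test never alters $y$ and blocks as stated.*

*Proof.* Let $G$ be the set of net energies of tight schedules of closed words made from single hours and turns. It is closed under addition, lies in a cyclic subgroup of $\mathbb Q$, and contains numbers of both signs. Hence it is a group. Inserting a single hour shows that $a,b\in G$. Exchanging the weights of a turn shows that $\tau g\in G$. Two consecutive turns give $2(1-\tau)a-2b\in G$. Thus $\Lambda\subset G$, which provides the shifts.

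One pattern of any fork or slide has the same net energy as a string of single hours and at most one turn, with the same first and last signs. Add turns to make the piece into a closed word, and cancel the net energy of this pattern by an element of $G$. A slide with signs $(+,-)$ then gives a drift. A fork gives a split, after a further shift if necessary. These words do not depend on $M$, so for large $M$ they meet no capacity constraint.

In the drift word, which begins with its slide, insert $jc/a$ single $+$ hours before the slide and $jc/b$ single $-$ hours after it. The net energy is unchanged, and the level at the middle of the slide is
$$o+y+jc+(1-\tau+s)a .$$
For large $M$, the only relevant capacity constraint is therefore $y+as\le M-o-jc-(1-\tau)a$. The choice of $j$ places the right side in any prescribed half-open interval of length $c$. This gives the peak.

Replacing the slide by a turn fixes $s=0$ and gives the upper half of a test. Interchanging the signs, and closing the word as before, gives the trough and the lower half of a test. ∎

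**Lemma 3.4 (Routing).** *For bounded $y$ and large enough $M$, closed words perform the following operations.*

1. *Removal of a compact interval $J$: $y$ is unchanged; it is blocked if $y\in J$ and passes if its distance from $J$ is at least $c$.*
2. *Routing: given compact intervals $J_1,\dots,J_k$ at mutual distances at least $c$, and finite sets $N_i\subset\Lambda$, each $y\in J_i$ is sent to any point of $y+N_i$.*

*Proof.* Write $J=[u+c,v-c]$, and let $B$ bound $|y|$, $|u|$ and $|v|$. Split by a jump $E>2B+c$ and test $[v,u+E]$. At least one alternative passes if $y\le u$ or $y\ge v$, and neither passes if $y\in J$. Split by $E$ again, test $[E-B,E+B]$, and shift by $-E$. This restores $y$ and proves the first statement.

For the second, we keep track of *packets*, meaning translates $J_i+\nu$ which the inputs from $J_i$ can currently reach. A split duplicates every packet. We claim that, if a packet is at distance at least $c$ from all the others, then we can add a copy of it displaced by any $\nu\in\Lambda$.

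The classes of the jumps generate the finite group $\Lambda/g\mathbb Z$. Hence we can write
$$\nu=E_1+\dots+E_r-E_0$$
with jumps $E_i$ and $r\ge1$, where $E_1,\dots,E_r$ may be chosen successively as large as we please. Split by $E_1$ and remove all the new packets except the copy of the chosen one. This takes at most two removals, one on each side of the copy. Repeat with the copy and $E_2,\dots,E_r$, removing the previous copy each time.

We now have the original packets and one copy displaced by $\nu+E_0$. Splitting by $E_0$ produces three widely separated clusters. Keep the middle one by a test, and shift by $-E_0$. This proves the claim.

Finally, for each $i$ and $\nu\in N_i$, make a temporary copy of $J_i$ far from all other packets and all destinations. Remove the originals, copy each temporary packet to its destination $J_i+\nu$, and remove the temporary packets. ∎

### 3.2 The construction

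Fix $R$, and put
$$R_0=g(R+1),\qquad R_1=R_0+c,\qquad R'=1+R_1/g,\qquad K=\lceil(R_1+a)/(\delta a)\rceil .$$
After step $t$ of a program, we represent its state by
$$y=\sigma_tL+\xi,\qquad\xi=\eta_t+gY_t.\tag{2}$$
The offsets $\eta_t\in[0,g)$, with $\eta_0=0$, are defined below and do not depend on the run. The spacing $L$ is a multiple of $g$, so large that $L/4$ exceeds $R_1$ and all the quantities $|v_h|$ and $|\xi'|$ below. This is possible because they have bounds which depend only on $a,b,\tau$ and $R$.

Each step of the program is represented by a closed word, called a *round*. We describe the round for $\lambda_t=-\rho$.

**Step 1:** Test $[-R_0,L+R_0]$ and remove $[R_1,L-R_1]$. Whatever the initial level, we now have $y=\sigma L+\xi$ with $\sigma\in\{0,1\}$ and $|\xi|\le R_1$. All such values with $|\xi|\le R_0$ pass.

**Step 2:** A *branch* is a move together with an integer $i\in[-K,K]$. Number the branches $j=1,\dots,m$. For each branch whose move begins with $\sigma$, route $y$ to
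$$-jL+v_0,\qquad v_0=\xi+i\delta a .$$
We call $-jL+[-L/4,L/4]$ *lane* $j$.

**Step 3:** For $h=1,\dots,m$ in turn, route lane $h$ up by $hL$, leaving the other lanes in place. Apply a peak, with parameter $s_h$, and route lane $h$ back down.

If the schedule is in branch $j$, then after the $h$th pass $y=-jL+v_h$, where $v_h=v_{h-1}+gs_h$. Only the $j$th peak imposes a restriction, namely $v_{j-1}+as_j\le H$. Define the *defect* of the round by
$$\Delta=(1+\rho)H+(m-j)\tau g-\rho v_0-v_m .$$
Since $g=(1+\rho)a$, we have
$$\Delta=(1+\rho)(H-v_{j-1}-as_j)+\rho g\sum_{h<j}s_h+g\sum_{h>j}(\tau-s_h)\ \ge\ 0.\tag{3}$$
Thus $\Delta=0$ precisely when
$$s_h=0\ \ (h<j),\qquad as_j=H-v_0,\qquad s_h=\tau\ \ (h>j).\tag{4}$$
This is achievable whenever $H-\tau a\le v_0\le H$. If $|\xi|\le R_0$, then some $i\in[-K,K]$ places $v_0$ in this interval, because $\delta\le\tau$.

**Step 4:** Let $\nu_t$ be the multiple of $g$ for which
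$$\eta_t:=-\rho\eta_{t-1}+(1+\rho)H+\nu_t\in[0,g).$$
If branch $j$ consists of $(\sigma,\sigma',d)$ and $i$, route lane $j$ to $\sigma'L+\xi'$, where
$$\xi'=v_m+i\delta b-(m-j)\tau g+\nu_t+gd .$$
When $\Delta=0$, this gives $\xi'=\eta_t+g(-\rho Y_{t-1}+d)$, as (2) requires.

**End of round**

For $\lambda_t=-1/\rho$, use the mirror image of Steps 2–4. The ratings are interchanged, the lanes lie at $+jL$, troughs and $H'$ replace peaks and $H$, and the correction $(m-j)\tau g$ changes sign.

The complete word begins with $o/a$ single $+$ hours, followed by a shift and enough drifts to reach any $y\in[-R_0,L+R_0]$. Then come the $n$ rounds and one further copy of Step 1. It ends with a shift, some drifts, a turn and a string of single $-$ hours. We choose the length of this string so that the store ends empty if the turn starts from a certain value $y^*\in[-b,b]$. We include enough drifts to reach $y^*$ from every point of $[-R_1,L+R_1]$.

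The next proposition shows that prices can enforce both tightness and zero defect.

**Proposition 3.5 (Simulation of programs).** *For each $R$ there is $M_0=M_0(a,b,\tau,R)$ with the following property. For a fixed store with $M\ge M_0$, an $R$-program of $n$ steps can be converted in polynomial time into non-negative prices over $T=O(n)$ hours and a number $C_0$, such that:*

1. *if some run has size at most $R$ and non-negative reward, then the optimal cost is at most $C_0$;*
2. *if the optimal cost is at most $C_0$, then some run has size at most $R'$ and non-negative reward.*

*If all rewards vanish, the prices and $C_0$ may be taken to be integers of magnitude $O(n)$.*

*Proof.* There are finitely many sets of moves. Since $|H|,|H'|\le c$, the numbers $\nu_t$ lie in a finite set which does not depend on $M$. The construction therefore uses a finite list of basic operations, on bounded values of $y$, and a single $M_0$ serves for all programs. For a fixed store, only finitely many different rounds occur. The offsets $\eta_t$ have $O(n)$ bits, so the word can be computed in polynomial time.

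Call an admissible schedule *exact* if it is tight and every defect is zero. By the construction, every run of size at most $R$ is represented by an exact schedule. Conversely, every exact schedule represents a run of size at most $R'$.

*Affine formulas.* Consider a tight schedule in a round with multiplier $-\rho$; the other case is symmetric. Let $\chi_h$ be $1$ if the branch is $h$ and $0$ otherwise. The first routing in pass $h$ changes the level by $hL\chi_h$. Hence $\chi_h$ is an affine function of the levels at integer times in the round. So are $j=\sum_hh\chi_h$, all the $v_h$ and $s_h$, and $\Delta$. For exact schedules, (4) also gives
$$\chi_hv_0=H\chi_h-as_h+a\tau\sum_{h'<h}\chi_{h'} .$$
Therefore $\chi_hY_{t-1}$ is affine in the levels too. It follows that some affine function $F(x)$, computable in polynomial time, equals the reward of the run on every exact schedule. We use the same affine formulas to define the defects $\Delta_t$ for all schedules.

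*A penalty for inexactness.* Let $e_t\ge0$ be the excess in round $t$, which is also affine. The feasible schedules over this round, with free initial and final levels, form a finite union of polytopes. By Step 1 and (3), we have $\Delta_t\ge0$ wherever $e_t=0$. So for a large integer $K_1$, the inequality $K_1e_t+\Delta_t\ge e_t$ holds at every vertex, and hence everywhere. One $K_1$ serves for all of the finitely many rounds.

If $e$ denotes the excess over the complete word, then
$$P=K_1e+\sum_t\Delta_t\ \ge\ e\ \ge\ 0$$
on admissible schedules. Moreover, $P=0$ precisely on the exact ones.

By Lemma 1.2, positive values of $P$ at vertices are at least $2^{-\mathrm{poly}}$, whilst $|F|\le2^{\mathrm{poly}}$, where the polynomials are in the length of the input. We may thus compute an integer $K_2$ of polynomial length such that $K_2P-F>0$ at every vertex where $P>0$. An affine function attains its minimum at a vertex. Hence $K_2P-F\le0$ for some admissible schedule if and only if $F\ge0$ for some exact schedule.

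*The prices.* Since $\sum_kx_k=0$, we can write
$$K_2P-F=\sum_k\pi_kx_k-C_0$$
with every $\pi_k\ge0$. Put $p_k=\pi_k/w_1$ in $+$ hours and $p_k=\pi_k/w_2$ in $-$ hours. Then
$$C(x)\ge C_0+K_2P-F,\tag{5}$$
with equality for tight schedules, since these never operate against the sign of an hour. This proves both statements.

If all rewards vanish, take $F=0$ and $K_2=1$. Written in terms of the levels, $P$ has bounded coefficients and a constant term $O(n)$, all with a fixed common denominator. Thus the $\pi_k$ and $C_0$ can be taken to be $O(n)$. Multiplying the prices and $C_0$ by a fixed integer clears the denominators. ∎

## 4 Hardness of the arbitrage problem

Let $\lambda$ be whichever of $-\rho$ and $-1/\rho$ has modulus greater than $1$. We reduce from Exact Cover, which is NP-complete [15]. Given sets $S_1,\dots,S_N\subset\{1,\dots,U\}$, it asks whether some of them partition $\{1,\dots,U\}$.

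The idea is that successive blocks of digits of $Y_0$ list the elements covered so far. The rewards add up to a negative square which penalizes the first incorrect block.

*Proof of Theorem 2.1(3a).* Take $R=2$ and put $Q=R'+1$. Choose an even $r$ with $\beta:=\lambda^r\ge4$, and the least integer $m$ with $\beta^{m-U}\ge9Q$. Put $\varepsilon=\beta^{-m}$. For $A\subset\{1,\dots,U\}$ define
$$\kappa(A)=\frac1{1-\varepsilon}\sum_{j\in A}\beta^{-j}\in[0,\tfrac13],\qquad\kappa_i=\kappa(S_i).$$

Every step of our program has multiplier $\lambda$. A group of $r$ steps *reads the digit* $e\in\{0,1\}$ if its last move has $d=-e$ and the others have $d=0$. Its effect is $Y\mapsto\beta Y-e$.

The program has $N+1$ phases, each reading $m$ digits, of which the last $m-U$ must be $0$. The first $U$ digits are free, except in phase $N+1$, where they must all be $1$. The bit is chosen freely in the first step of each phase and is kept throughout that phase.

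For phase $i$, let $\omega_i$ be the bit, $A_i$ the set of positions at which a $1$ is read, and $X_i$ the initial value of the register. Let $X_{N+2}$ be its final value. Then
$$X_i-\kappa(A_i)=\varepsilon\big(X_{i+1}-\kappa(A_i)\big).\tag{6}$$
We choose the rewards so that their sum is
$$W=-X_1^2+\varepsilon^{2N+2}X_{N+2}^2+\sum_{i=1}^NG_i,\qquad G_i=\varepsilon^{2i}\omega_i\kappa_i\big(2X_{i+1}-2\kappa(A_i)-\kappa_i\big).$$
This is permitted by Definition 3.1. The first two terms equal
$$\sum_t\lambda^{-2t}\big(Y_t^2-\lambda^2Y_{t-1}^2\big)=\sum_t\lambda^{-2t}\big(2\lambda d_tY_{t-1}+d_t^2\big),$$
and each summand is affine in $Y_{t-1}$ once the move is given. In $G_i$, the product $\omega_i\kappa(A_i)$ is a sum of constants attached to the moves of phase $i$. The rest of $G_i$ is an affine reward on the last move of that phase. The program has polynomial length.

Put
$$Z_i=\sum_{j<i}\omega_j\kappa_j,\qquad\Psi_i=\varepsilon^{2i-2}(X_i-Z_i)^2,$$
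and call phase $i$ *correct* if $\kappa(A_i)=Z_i$. For a correct phase $i\le N$, equation (6) gives $\Psi_i=\varepsilon^{2i}(X_{i+1}-Z_i)^2$, and hence $G_i=\Psi_i-\Psi_{i+1}$. As $\Psi_1=X_1^2$, whenever all phases before $i$ are correct we have
$$W=-\Psi_i+\sum_{j=i}^NG_j+\varepsilon^{2N+2}X_{N+2}^2.\tag{7}$$

Suppose that there is an exact cover. Let the $\omega_i$ select it, and let $A_i$ be the union of the selected sets with index below $i$. Set $X_{N+2}=\kappa(A_{N+1})$ and compute the register backwards. It lies in $[0,1]$ between digits, so the run has size at most $2$. Every phase is correct and $\Psi_{N+1}=0$. Thus $W\ge0$ by (7).

Conversely, consider a run of size at most $R'$ with $W\ge0$. Suppose that the phases before $i\le N+1$ are correct, and put $A_0=S_0=\emptyset$ and $\omega_0=0$. Then
$$\kappa(A_i)-Z_i=\frac1{1-\varepsilon}\sum_{j=1}^Uf_j\beta^{-j},\qquad f=\mathbf 1_{A_i}-\mathbf 1_{A_{i-1}}-\omega_{i-1}\mathbf 1_{S_{i-1}} .$$
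The entries of $f$ are integers of modulus at most $2$. If $f\ne0$, its first non-zero entry shows that
$$|\kappa(A_i)-Z_i|\ge\beta^{-U}\Big(1-\frac2{\beta-1}\Big)\ge\frac{\beta^{-U}}3\ge3Q\varepsilon .$$
By (6), $|X_i-\kappa(A_i)|\le Q\varepsilon$, so $\Psi_i\ge4Q^2\varepsilon^{2i}$. On the other hand $|G_j|\le Q\varepsilon^{2j}$, so the remaining terms of (7) total at most $3Q^2\varepsilon^{2i}$. This contradicts $W\ge0$.

Therefore $f=0$ and phase $i$ is correct. By induction, $\sum_{i\le N}\omega_i\mathbf 1_{S_i}=\mathbf 1_{A_{N+1}}$, so the selected sets form an exact cover. Proposition 3.5 completes the reduction. ∎

### 4.1 Small integer prices

The preceding reduction uses prices with polynomially many digits. The next two arguments use programs without rewards, so Proposition 3.5 gives integer prices of magnitude $O(T)$.

*Proof of Theorem 2.1(3b).* Write $\lambda=-u/v$ in lowest terms, so that $u>v\ge2$, and take $R=uv+1$. We reduce from Subset Sum [15]. Given positive integers $k_0,k_1,\dots,k_N$ in binary, it asks whether $k_0=\sum_{i\ge1}\omega_ik_i$ for some bits $\omega_i$. Let $m$ be least such that $v^m>k_0+\dots+k_N$.

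We first construct a phase which adds $\omega_ik_i/v^m$ to the register. Put $h_m=k_i/v^m$. Given $h_j\in v^{-j}\mathbb Z$, choose $e_j\in\{0,\dots,u-1\}$ such that $u$ divides $v^j(h_j+e_j)$, and put
$$h_{j-1}=(h_j+e_j)/\lambda\in v^{-(j-1)}\mathbb Z .$$
If $|h_j|\le uv$, then $|h_{j-1}|<v(v+1)\le uv$. Hence all the $h_j$ are bounded by $uv$, and $h_0$ is an integer.

The phase begins with $m$ steps of multiplier $1/\lambda$. These have $d=0$, except for the last, which chooses the bit $\omega_i$ and has $d=\omega_ih_0$. The bit is then kept for $m$ steps of multiplier $\lambda$, with $d=-\omega_ie_j$ for $j=1,\dots,m$. If the phase starts from $Y$, then after $j$ of these later steps the register holds
$$\lambda^{j-m}Y+\omega_ih_j .$$
At the end it holds $Y+\omega_ik_i/v^m$, as required.

Choose the least $m'$ with $|\lambda|^{m'}>(2R'+1)v^m$. The program consists of $m'$ steps $Y\mapsto Y/\lambda$, then the $N$ phases, and finally $m'$ steps of multiplier $\lambda$. In the final steps, we prescribe the integers $d$ which keep the orbit of $k_0/v^m$ in $[0,1)$. They satisfy $|d|\le|\lambda|+1\le R$.

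A solution of Subset Sum, together with $Y_0=0$, gives a run of size at most $R$. Conversely, take any run of size at most $R'$. Its register is within $R'|\lambda|^{-m'}$ of $0$ before the phases, and within $(R'+1)|\lambda|^{-m'}$ of $k_0/v^m$ after them. Hence $|\sum_i\omega_ik_i-k_0|<1$, so the bits give a solution. Proposition 3.5 completes the reduction. ∎

*Proof of Theorem 2.1(3c).* Take $R=2$ and fix $r$ with $|\lambda|^r>2R'$. Consider the program of $n+r$ steps with multiplier $\lambda$, constant bit and no rewards, in which $d_n=-1$ and all other $d_t$ are $0$. The choice $Y_0=\lambda^{-n}$ gives a run of size at most $1$. By (5), every optimal strategy therefore has an exact schedule. Its run satisfies $|\lambda^nY_0-1|<1/2$, so that
$$0<|Y_0|<2|\lambda|^{-n}.$$

By (2) and (4), the parameter $s=s_j$ in the first round differs from a point of $D^{-1}\mathbb Z$ by a fixed non-zero multiple of $Y_0$. Here $D$ is an integer depending only on the store, chosen so that $D\tau$ is an integer too. In particular, $0<s<\tau$ for large $n$.

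In this slide the store both charges and discharges, so it is idle on an interval of length $\tau$. It needs all of the remaining time $2-\tau$ at full power. Its power must therefore change exactly $\tau-s$ before the middle of the slide. That instant lies at a non-zero distance $O(|\lambda|^{-n})$ from $D^{-1}\mathbb Z$. If it belongs to $N^{-1}\mathbb Z$, this distance is at least $1/(ND)$. Thus $N$ is at least a constant multiple of $|\lambda|^n$, whilst $T=O(n)$. ∎

Taking the largest of the values of $M_0$ used above completes the proof of Theorem 2.1.

## 5 Illustrative results

The capacities needed in Section 3 are very large, but fine switching instants already occur in a small store. Take the example store of [1], with $a=1$, $M=2$, $\tau=1$ and $w_1=w_2=1$, and raise its discharging rating from $1$ to $b=2$. Let $T=4n$, and let the prices in the $k$th block of four hours be
$$(k+2,\ k,\ k,\ k+4).$$

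Following the reference price method of [1], compare these with the value $k+2$ in the first three hours of the block and $k+3$ in the fourth. Summation by parts expresses the profit as
$$\sum_{k=1}^n\Big(2x_{4k-2}+(2x_{4k-1}-x_{4k})+\ell(4k-1)\Big).$$
Each of the three terms is at most $2$, by the power, switching and capacity constraints. A profit of $6n$ therefore requires
$$x_{4k-2}=1,\qquad x_{4k-1}=s_k,\qquad x_{4k}=-2(1-s_k),\qquad\ell(4k-1)=2,$$
for some $s_k\in[0,1]$.

Let $k<n$. The store cannot discharge in hour $4k+1$, because it charges throughout the next hour. The capacity constraint then gives $s_k\le1/2$. So the store discharges right up to time $4k$, and it cannot charge in hour $4k+1$ either. Hence $s_{k+1}=1-2s_k$. The terminal condition gives $s_n=0$, and so
$$s_k=\tfrac13\Big(1-\big(-\tfrac12\big)^{n-k}\Big).$$
With $x_1=1-s_1$, this schedule is admissible, and it is therefore the unique optimal schedule.

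Over a single day, the store stops charging at the fractions
$$\tfrac{11}{32},\quad\tfrac5{16},\quad\tfrac38,\quad\tfrac14,\quad\tfrac12,\quad0$$
past the hour. Each further block doubles the denominator of the first of these. With the original rating $b=1$, Proposition 2.2 shows that half hours suffice for all prices and all horizons.

## 6 Conclusions

We have classified the complexity of exact arbitrage for stores of sufficiently large capacity, with rational parameters, no leakage and non-negative hourly prices. Unless $\mathrm P=\mathrm{NP}$, such a store can be optimized in polynomial time if and only if its ratings are equal or its switching time is at most half an hour. The role of the ratings comes from reversals at a capacity constraint, which rescale deviations in the level by their ratio.

The hardness results concern the exact optimum and do not rule out good approximations. We have not tried to minimize $M_0$, and the complexity for smaller stores with unequal ratings and $\tau>1/2$ is not settled here. We also leave open whether hardness persists for polynomially bounded integer prices when the ratio of the ratings is an integer greater than one.

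## References

[1] L. Flatley, R.S. MacKay, M. Waterson: *Optimal strategies for operating energy storage in an arbitrage market,* arXiv:1412.0829 (2014)

[2] J. Cruise, L. Flatley, R. Gibbens, S. Zachary: *Optimal control of storage incorporating market impact and with energy applications,* arXiv:1406.3653 (2014)

[3] R. Girard: *Exact value functions and sensitivities for energy storage by fast Legendre transforms,* arXiv:2610.31213 (2026)

[4] E. Prat, R.M. Lusby, J.M. Morales, S. Pineda, P. Pinson: *How long is long enough? Finite-horizon approximation of energy storage scheduling problems,* arXiv:2411.17463 (2024)

[5] R. Baldick, Y. Chen, B. Huang: *Optimization formulations for storage devices with disjoint operating modes,* Operations Research (2023), doi:10.1287/opre.2023.2482

[6] J.M. Morales: *The polyhedral structure of energy storage operations: convex hull and valid inequalities,* arXiv:2506.21470 (2025)

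[7] I. Bansal, O. Günlük: *Warehouse problem with bounds, fixed costs and complementarity constraints,* preprint (2023)

[8] M. Florian, J.K. Lenstra, A.H.G. Rinnooy Kan: *Deterministic production planning: algorithms and complexity,* Management Science, 26 (1980), pp669–679

[9] C. Buchheim, A. Grütering, C. Meyer: *Parabolic optimal control problems with combinatorial switching constraints. Part I: Convex relaxations,* arXiv:2203.07121 (2022)

[10] G. Appa, B. Kotnyek: *A bidirected generalization of network matrices,* Networks, 47 (2006), pp185–198

[11] E. Asarin, O. Maler, A. Pnueli: *Reachability analysis of dynamical systems having piecewise-constant derivatives,* Theoretical Computer Science, 138 (1995), pp35–65

[12] T.A. Henzinger, P.W. Kopke, A. Puri, P. Varaiya: *What's decidable about hybrid automata?* Journal of Computer and System Sciences, 57 (1998), pp94–124

[13] D. Yarotsky: *Error bounds for approximations with deep ReLU networks,* Neural Networks, 94 (2017), pp103–114

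[14] S. Akiyama, C. Frougny, J. Sakarovitch: *Powers of rationals modulo 1 and rational base number systems,* Israel Journal of Mathematics, 168 (2008), pp53–91

[15] R.M. Karp: *Reducibility among combinatorial problems,* in Complexity of Computer Computations, Plenum (1972), pp85–103
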